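# The Limits of Bias in Network Dynamics: Communities, Ordered Matchings, and a Gap Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized Laplacian framework of Ghosh, Lerman, Teng and Yan, a bias on the vertices reweighs a network, and different biases reveal different communities. We ask how much community structure a bias can manufacture on a fixed unweighted network. The answer is governed by the *ordered matching number* $\nu$. A bias can push the first $\nu$ eigenvalues of the Laplacian arbitrarily close to zero, but for $k>\nu$ every bias satisfies $\lambda_k\ge c\sqrt{1-\nu/k}$. Here $c>0$ is absolute, and the bound is optimal up to a constant for every $\nu$ and $k$. On bipartite networks it improves to $\lambda_{\nu+1}\ge c$. We also prove a threshold law for any $k$ prescribed communities. If one bias brings all their conductances below $(1-o(1))/\sqrt k$, then others bring them all arbitrarily close to zero. This threshold is asymptotically exact. On bipartite networks the exact threshold is $1/2$ for every $k\ge2$.

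## 1 Introduction

The communities of a network depend on the process that runs on it. Ghosh, Lerman, Teng and Yan (2014) make this dependence explicit by replacing the adjacency matrix $A$ with an interaction matrix $W=BAB$, where $B$ is a positive diagonal matrix of biases. They compare several choices of $B$ on real networks and find that the best community changes with the choice.

This raises a question about their whole family of processes. *If the bias may be chosen freely, what can be made to look like a community?* Free weights on the edges would make the question trivial, since any connected set could be cut off from its surroundings. A bias is more rigid, because lowering the weight of a vertex weakens all of its edges at once. We show that this rigidity has an exact combinatorial description and leaves a gap that does not depend on the size of the network. We make the following contributions.

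**Which communities can be isolated:** Disjoint sets can be given vanishing conductance simultaneously if and only if one can pick an edge inside each so that the edges form an ordered matching (Section 3).

**A threshold for conductance:** If $k$ sets cannot be isolated, then under every bias one of them has conductance at least $(1-o(1))/\sqrt k$. On bipartite networks the bound is $1/2$ (Theorem 1).

**A gap theorem for the spectrum:** Our main result is that $\lambda_k\ge c\sqrt{1-\nu/k}$ for every bias and every $k>\nu$, and that $\lambda_k\ge c$ on bipartite networks (Theorem 2). The proof avoids the square-root loss of Cheeger-type inequalities.

**Consequences for classical operators:** A graph with independence number $\alpha$ has normalized Laplacian eigenvalue $\lambda_{\alpha+1}=\Omega(\alpha^{-1/2})$. A 0/1 matrix with $k$ singular values near the largest contains a $k\times k$ triangular submatrix (Section 4.4).

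**Extremal networks:** Explicit examples show that both theorems are sharp (Section 5).

## 2 Background and Related Work

Let $G=(V,E,A)$ be a simple unweighted graph on $n$ vertices, none of them isolated. We write $u\sim v$ for adjacency. A *bias* is a vector $b\in(0,\infty)^V$. We use $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean norm.

| Term | Description |
|---|---|
| $w_{uv}=b_ua_{uv}b_v$ | Entry of the interaction matrix $W$ |
| $s_u=\sum_{v\sim u}b_v$ | Total bias of the neighbors of $u$ |
| $d_u=b_us_u$ | Degree of $u$ in $W$, and diagonal entry of $D$ |
| $w(S,S')=\sum_{u\in S,v\in S'}w_{uv}$ | Interaction, summed over ordered pairs |
| $\mathrm{vol}(S)=w(S,V)$ | Volume |
| $h_b(S)=w(S,V\setminus S)/\mathrm{vol}(S)$ | Conductance |
| $\lambda_1(b)\le\dots\le\lambda_n(b)$ | Eigenvalues of $I-D^{-1/2}WD^{-1/2}$ |

### 2.1 Biased Random Walks and Conductance

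The walk on $W$ is the walk on $G$ that chooses a neighbor with probability proportional to its bias (Lambiotte et al., 2011). The generalized Laplacian also has delays $\tau_u\ge1$, which replace $d_u$ by $d_u\tau_u$ in volumes and in the normalization. Delays lower conductances and eigenvalues by a factor between $1$ and $\max_u\tau_u$, and a large uniform delay makes them all small. We therefore state our results without delays.

We use two known inequalities. First, for disjoint nonempty sets $S_1,\dots,S_k$,

$$\lambda_k(b)\le2\max_i h_b(S_i) \tag{1}$$

(Lee, Oveis Gharan & Trevisan, 2014). The second is the generalized Cheeger inequality (Ghosh et al., 2014, Theorem 1). Consider a weighted graph with delays $\tau_u\geq1$ in which every cut has weight at least $\phi$ times the smaller of the two generalized volumes. Then the second eigenvalue of its generalized Laplacian is at least $\phi^2/2$.

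### 2.2 Ordered Matchings

An oriented edge $e=(x,y)$ has *tail* $x$ and *head* $y$. For two members $e=(x,y)$ and $e'=(x',y')$ of a family of oriented edges, write $e\to e'$ if $x\sim y'$. The family is an *ordered matching* if

- no two tails are adjacent, and
- the relation $\to$ between different members has no directed cycle.

Such edges are automatically vertex-disjoint. Equal tails or equal heads would give a 2-cycle, and a tail equal to another head would give adjacent tails. The largest size of an ordered matching is denoted $\nu=\nu(G)$. It is at most the independence number $\alpha$. This parameter was introduced in commutative algebra by Constantinescu & Varbaro (2011); see also Jayanthan et al. (2026).

### 2.3 Eigenvalue Bounds

If $A$ has $n_+$ positive eigenvalues, Sylvester's law of inertia gives $\lambda_{n_++1}(b)\ge1$ for every bias. However, $n_+$ is not controlled by $\nu$: the complement of a long cycle has $\nu\le2$ and $n_+\approx n/3$. The Birkhoff–Hopf theorem also gives a gap that survives diagonal scaling, but it requires positive entries.

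Li (2026), sharpening Lee et al. (2014), finds $k$ disjoint sets of conductance $O(\sqrt{\lambda_k\log(k+1)})$ in any weighted graph, and this is optimal. Even combined with our Theorem 1, it gives only $\lambda_{\nu+1}=\Omega(1/(\nu\log(\nu+1)))$, or $\Omega(1/\log(\nu+1))$ on bipartite graphs. The true orders are $\nu^{-1/2}$ and $1$. We borrow the spectral embedding from these works. Projecting away the directions already used is also a feature of Li's proof.

### 2.4 Independent Transversals

Wanless & Wood (2022) show that blocks of size at least $t$ and average degree at most $t/4$ have an independent transversal. Groenland et al. (2023) show that $1/4$ is optimal. In their Section 5.5 they also observe that no constant suffices when each block is measured against its own size. Our extremal network adapts their example, and Theorem 1 gives the exact asymptotic threshold for the corresponding problem about conductance. Lemmas 2 and 3 follow the inductive proofs of the local lemma (Erdős & Lovász, 1975; Shearer, 1985).

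## 3 Community Quality under Arbitrary Bias

For disjoint nonempty sets $S_1,\dots,S_k$, define

$$\Phi(S_1,\dots,S_k)=\inf_b\max_i h_b(S_i).$$

A *transversal* of these sets is an ordered matching consisting of one edge inside each set.

### 3.1 Isolating an Ordered Matching

**Lemma 1.** *If the sets have a transversal, then $\Phi=0$.*

*Proof.* Number its edges so that $x_i\sim y_j$ only when $i\ge j$. For $M>1$, put $b_{x_i}=M^{k+1-i}$ and $b_{y_i}=M^{-(k+1-i)}$. Give every other vertex the bias $M^{-k-1}$. The edges of the transversal have weight $1$. Since no two tails are adjacent, all other edges have weight at most $1/M$. Hence $h_b(S_i)\le|E|/(2M)$. ∎

### 3.2 Random Transversals

Fix a bias and disjoint sets $S_1,\dots,S_m$ with $w(S_i,S_i)>0$. Define vectors $\beta_i$ and a symmetric *coupling matrix* $p$ by

$$\beta_i(u)=\frac{b_u\mathbf 1[u\in S_i]}{\sqrt{w(S_i,S_i)}},\qquad p_{ij}=\beta_i^TA\beta_j\quad(i\ne j),\qquad p_{ii}=0.$$

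Testing $p$ on the positive vector with entries $\sqrt{w(S_i,S_i)}$ gives

$$\|p\|\le\max_i\ \frac{\sum_{j\neq i}w(S_i,S_j)}{w(S_i,S_i)}. \tag{2}$$

Independently for each $i$, pick an edge $\{u,v\}$ inside $S_i$ with probability $2\beta_i(u)\beta_i(v)$. These probabilities sum to one. Orient the edge as $e_i=(x_i,y_i)$ by one of two rules.

*Bipartite case.* If $G$ has sides $L$ and $R$, put the tail in $L$.

*General case.* Orient at random so that $\Pr[x_i=u]\le\beta_i(u)$ for every $u$. To see that this is possible, take $X\subseteq V$ and let $\xi=\sum_{u\in X}\beta_i(u)$. The edges inside $X$ have total probability at most $\min(1,\xi^2)\le\xi$. By the fractional form of Hall's theorem, each edge's probability can be split between its endpoints within the capacities $\beta_i(u)$.

Set $\hat p=0$ in the bipartite case and $\hat p=p$ in the general case. In both cases,

$$\Pr[e_i=(x,y)]\le2\beta_i(x)\beta_i(y),\qquad \Pr[x_i\sim x_j]\le\hat p_{ij}. \tag{3}$$

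The first bound implies that a given cycle $e_{i_1}\to\dots\to e_{i_\ell}\to e_{i_1}$ has probability at most $2^\ell p_{i_1i_2}\cdots p_{i_\ell i_1}$.

Call these cycles, and the adjacencies $x_i\sim x_j$, *bad events*. Let $Z(J)$ be the probability that no bad event occurs among the edges indexed by $J$. For $i\in J$, a union bound and independence give

$$Z(J)\ge Z(J\setminus i)-\sum_{\mathcal B}\Pr[\mathcal B]\,Z(J\setminus\operatorname{supp}\mathcal B). \tag{4}$$

Here $\operatorname{supp}\mathcal B$ is the set of indices in $\mathcal B$, and the sum is over bad events with $i\in\operatorname{supp}\mathcal B\subseteq J$.

**Lemma 2.** *Suppose that $\|p\|\le\theta\le1/(8K)$ and that numbers $\zeta_i\in[1,K]$ satisfy*

$$\frac1{\zeta_i}+\sum_j\hat p_{ij}\zeta_j+\theta\le1\quad\text{for all }i.$$

*Then $e_1,\dots,e_m$ form an ordered matching with positive probability. Conditioning on this multiplies the probability of any event determined by $\ell$ of the edges by at most $K^\ell$.*

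*Proof.* We show by induction on $|J|$ that $Z(J)\ge Z(J\setminus i)/\zeta_i$. The induction hypothesis bounds $Z(J\setminus\operatorname{supp}\mathcal B)$ by $Z(J\setminus i)$ times the product of the $\zeta_j$ over $j\in\operatorname{supp}\mathcal B\setminus i$. Relative to $Z(J\setminus i)$, the adjacencies therefore contribute at most $\sum_j\hat p_{ij}\zeta_j$ to the sum in (4). The cycles contribute at most

$$\sum_{\ell\ge2}K^{\ell-1}2^\ell(p^\ell)_{ii}\le\frac{4K\theta^2}{1-2K\theta}\le\theta.$$

This completes the induction, so $Z([m])>0$. An event $\mathcal A$ determined by the edges in $J$ has conditional probability at most $\Pr[\mathcal A]Z([m]\setminus J)/Z([m])\le K^{|J|}\Pr[\mathcal A]$. ∎

**Lemma 3.** *In the bipartite case, $\|p\|<1$ implies that a transversal exists.*

*Proof.* For $i\ne j$, put $\rho_{ij}=2\sum_{x\in L,y\in R}\beta_i(x)a_{xy}\beta_j(y)$, and put $\rho_{ii}=0$. The only bad events are cycles $\mathcal C$. Each has probability at most $\rho(\mathcal C)$, the product of the entries of $\rho$ along it.

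Since $\rho+\rho^T=2p$, evaluating both sides on a Perron vector of $\rho$ shows that $\rho$ has spectral radius below $1$. The same then holds for its principal submatrices $\rho_J$, so $\Delta(J)=\det(I-\rho_J)>0$. Expanding the determinant according to the cycle through $i$ gives

$$\Delta(J)=\Delta(J\setminus i)-\sum_{\mathcal C\ni i}\rho(\mathcal C)\Delta(J\setminus\mathcal C).$$

We claim that $Z(J)/\Delta(J)$ increases weakly with $J$. By induction, $Z(J\setminus\mathcal C)\le\Delta(J\setminus\mathcal C)Z(J\setminus i)/\Delta(J\setminus i)$. Substituting into (4) yields $Z(J)\ge\Delta(J)Z(J\setminus i)/\Delta(J\setminus i)$, which proves the claim. Thus $Z([m])\ge\Delta([m])>0$. ∎

### 3.3 The Conductance Threshold

**Theorem 1** (Threshold for Prescribed Communities). *If $S_1,\dots,S_k$ have a transversal, then $\Phi=0$. Otherwise*

$$\Phi\ge\frac{\max\{1/65,\ 1-5k^{-1/4}\}}{\sqrt k},$$

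*and $\Phi\ge1/2$ if $G$ is bipartite.*

*Proof.* The first statement is Lemma 1. For the others, let a bias have $\phi=\max_ih_b(S_i)<1$. By (2), $\|p\|\le\phi/(1-\phi)$. In the bipartite case, Lemma 3 gives a transversal whenever $\phi<1/2$.

In the general case, suppose that $K\ge2$ and $\theta\ge\|p\|$ satisfy

$$4K^2\theta\le1,\qquad\theta\sqrt k\le1-2/K. \tag{5}$$

Then $K\theta\le1/8$. The vector $z=K(I-Kp)^{-1}(p\mathbf 1+\theta\mathbf 1)$ is nonnegative and has $|z|\le\frac87K\cdot2\theta\sqrt k\le3K$. Hence

$$z_i/K=(p\mathbf 1)_i+(pz)_i+\theta\le1-2/K+4K\theta\le1-1/K.$$

So $\zeta_i=1+z_i$ is at most $K$, and $\sum_jp_{ij}\zeta_j+\theta=z_i/K\le1-1/\zeta_i$. Lemma 2 now gives a transversal.

If $\phi<1/(65\sqrt k)$, then (5) holds with $K=4$ and $\theta=1/(64\sqrt k)$. If $\phi<(1-5k^{-1/4})/\sqrt k$, then $k>625$, and we take $K=k^{1/4}/2$ and $\theta=(1-4k^{-1/4})/\sqrt k$. These satisfy (5). Moreover $\phi<\theta-\theta^2\le\theta/(1+\theta)$, so $\|p\|\le\theta$. ∎

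## 4 The Spectrum under Arbitrary Bias

**Theorem 2** (Gap Theorem). *There is an absolute constant $c>0$ such that, for every graph $G$ and every $k\le n$:*

1. *If $k\le\nu$, then $\inf_b\lambda_k(b)=0$.*
2. *If $k>\nu$, then $\lambda_k(b)\ge c\sqrt{1-\nu/k}$ for every bias.*
3. *If $k>\nu$ and $G$ is bipartite, then $\lambda_k(b)\ge c$ for every bias.*

Part 1 follows from Lemma 1 and (1). For the rest, let $\epsilon_0$ be a sufficiently small absolute constant, and suppose that $\lambda_k(b)<\epsilon\le\epsilon_0$. We will show that

$$\nu\ge k-O(\epsilon^2k),\qquad\text{and that }\nu\ge k\text{ in the bipartite case.} \tag{6}$$

Parts 2 and 3 then follow by letting $\epsilon\downarrow\lambda_k(b)$, since they are immediate when $\lambda_k(b)\ge\epsilon_0\geq c$. All implied constants are absolute.

The proof first extracts dense, well-connected *cores*. Each accounts for one of the $k$ low eigenvectors and supplies one edge. The remaining directions live on a sparse part of the network, which supplies more than one edge per direction. This surplus pays for conflicts.

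Fix the constants

$$\delta=1/400,\qquad\eta=\delta^3/720000,\qquad\gamma=\eta^2/128.$$

For a function $f$ on $V$, put $\|f\|_d^2=\sum_ud_uf(u)^2$, and let $\bar f(S)$ be its $d$-weighted mean on $S$. Let $\mathcal E_S(f)$ be the sum of $w_{uv}(f(u)-f(v))^2$ over the edges inside $S$. The first $k$ eigenfunctions of $I-D^{-1}W$ span a space $U_0$ on which $\mathcal E_V(f)\le\epsilon\|f\|_d^2$.

### 4.1 Cores

A nonempty set $S$ is a *core* if $w(S,S)\ge\gamma\,\mathrm{vol}(S)$ and

$$\gamma\sum_{u\in S}d_u\big(f(u)-\bar f(S)\big)^2\le\mathcal E_S(f)\quad\text{for all }f.$$

Choose a maximal, possibly empty, sequence of disjoint cores $S_1,\dots,S_m$ and unit functions $f_1,\dots,f_m\in U_0$ such that

$$\bar f_j(S_i)=0\ \ (i<j),\qquad\mu_j:=\bar f_j(S_j)>0,\qquad\mu_j^2\,\mathrm{vol}(S_j)\ge\gamma.$$

The functionals $f\mapsto\bar f(S_j)$ are linearly independent on $U_0$. Their common kernel $U$ thus has dimension $r=k-m$.

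For a unit function $f\in U_0$, the core inequality gives the first bound below. The other two follow from it and from $\mathcal E_V(f)\le\epsilon$ by the triangle inequality, with $C=6/\gamma$:

$$\sum_j\sum_{u\in S_j}d_u\big(f(u)-\bar f(S_j)\big)^2\le\epsilon/\gamma, \tag{7}$$

$$\sum_j\sum_{u\in S_j,\,v\in V}w_{uv}\big(f(v)-\bar f(S_j)\big)^2\le C\epsilon, \tag{8}$$

$$\sum_{i,j}w(S_i,S_j)\big(\bar f(S_i)-\bar f(S_j)\big)^2=O(\epsilon). \tag{9}$$

**Lemma 4.** *The coupling matrix of the cores satisfies $\|p\|=O(\epsilon)$.*

*Proof.* Let $J_i=\{j\ne i:\bar f_i(S_j)\ge\mu_i/2\}$. Applying (9) to $f_i$ gives

$$\sum_{j\notin J_i\cup\{i\}}w(S_i,S_j)=O(\epsilon/\mu_i^2)=O(\epsilon)\,\mathrm{vol}(S_i).$$

Every $j\in J_i$ has $j>i$, and hence $i\notin J_j$. The same estimate for $f_j$ therefore gives $w(S_i,S_j)=O(\epsilon)\mathrm{vol}(S_j)$. Since $\|f_i\|_d=1$, we also have $\sum_{j\in J_i}\mathrm{vol}(S_j)\le4/\mu_i^2=O(\mathrm{vol}(S_i))$. Altogether, $\sum_{j\ne i}w(S_i,S_j)=O(\epsilon)w(S_i,S_i)$, and (2) applies. ∎

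### 4.2 The Sparse Remainder

Let $F:V\to\mathbb R^r$ have an orthonormal basis of $U$ as its coordinates, and put $t_u=s_u|F(u)|$. Give each edge the *mass* $w_{uv}(|F(u)|^2+|F(v)|^2)$. The total mass is $\sum_ud_u|F(u)|^2=r$.

Call an edge *short* if $|F(u)-F(v)|<\frac1{10}\min(|F(u)|,|F(v)|)$. Call a short edge with no endpoint in any $S_j$ *dense* if $t_ut_v>\delta$, and *sparse* otherwise.

**Lemma 5.** *The dense edges have total mass at most $r/4$.*

*Proof.* Suppose not. We construct another core.

In the graph of dense edges, repeatedly delete a vertex $u$ whose current weighted degree is below $d_u/10$. Since the edges are short, each deletion removes mass at most $0.221\,d_u|F(u)|^2$. So a nonempty subgraph $G^*$ remains, in which every vertex $u$ has weighted degree at least $d_u/10$. Write $w^*$ for $w$ restricted to the edges of $G^*$.

Take a vertex $o$ of $G^*$ and put $\sigma=|F(o)|>0$. Let $X$ be its neighborhood in $G^*$, and let $Y$ be its ball of radius two in $G^*$. On $Y$ we have $|F(u)-F(o)|\le0.21\sigma$. Hence $|F|^2\le2\sigma^2$ on $Y$, and the unit function $f=\langle F,F(o)\rangle/\sigma\in U$ is at least $\sigma/\sqrt2$ there. In particular, $\sigma^2\mathrm{vol}(Y)\le2$.

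Because $G$ is unweighted, every dense edge inside $Y$ satisfies

$$w_{uv}=\frac{d_ud_v}{s_us_v}\le\frac{2\sigma^2}{\delta}d_ud_v. \tag{10}$$

Summing over the edges of $G^*$ at $o$ gives $\sigma^2\mathrm{vol}(X)\ge\delta/20$. Consequently, $\sigma^2w^*(Y,Y)\ge\sigma^2\mathrm{vol}(X)/10\geq\delta/200$.

Write $\hat v(S)=\sigma^2\mathrm{vol}(S)$ and $\hat e(S)=\sigma^2w^*(S,S)$. Choose a nonempty $S\subseteq Y$ maximizing $\hat e(S)/\hat v(S)^{3/2}$. Comparison with $Y$ shows that the maximum is at least $\delta/600$, while (10) gives $\hat e(S)\le2\hat v(S)^2/\delta$. Therefore

$$\hat v(S)^{1/2}\ge\delta^2/1200,\qquad w^*(S,S)\ge\eta\,\mathrm{vol}(S).$$

Let $S'\subset S$ be nonempty, with $\xi=\mathrm{vol}(S')/\mathrm{vol}(S)\le1/2$. By the choice of $S$,

$$2w^*(S',S\setminus S')\ge\big(1-\xi^{3/2}-(1-\xi)^{3/2}\big)w^*(S,S)\ge\frac\xi4w^*(S,S).$$

Thus $w(S',S\setminus S')\ge\frac\eta8\mathrm{vol}(S')$. Apply the generalized Cheeger inequality to the weighted graph induced on $S$, with delays $\tau_u=d_u/w(\{u\},S)\ge1$. It gives the core inequality with constant $\eta^2/128=\gamma$.

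So $S$ is a core, and it is disjoint from the earlier ones. Moreover, $f\in U$, $\bar f(S)>0$, and $\bar f(S)^2\mathrm{vol}(S)\ge\hat v(S)/2\ge\gamma$. The pair $(S,f)$ extends our sequence, contradicting maximality. ∎

**Lemma 6.** *There is a set $H$ of sparse edges with the following property. Let $\beta_0(v)=b_v|F(v)|$ on the endpoints of $H$ and $\beta_0(v)=0$ elsewhere. Let $g_j=\beta_j^TA\beta_0$ for $1\le j\le m$. Then*

$$\sum_{\{u,v\}\in H}\beta_0(u)\beta_0(v)\ge r/4,\qquad|g|^2=O(\epsilon^2r).$$

*Proof.* If $r=0$, take $H=\emptyset$. Otherwise put

$$\omega_j=\sum_{u\in S_j,\,v\in V}w_{uv}|F(v)|^2.$$

Summing (8) over the coordinates of $F$ gives $\sum_j\omega_j\le C\epsilon r$. Together with (7), this shows that the edges touching a core have mass $O(\epsilon r)$. An edge that is not short has $\max(|F(u)|,|F(v)|)\le11|F(u)-F(v)|$, so such edges have total mass at most $242\epsilon r$. By Lemma 5, the sparse edges have mass at least $(3/4-O(\epsilon))r$.

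Let $N_j=\{v:f_j(v)\ge\mu_j/2\}$. Then $\mathrm{vol}(N_j)\le4/\mu_j^2$, and (8) gives $w(S_j,V\setminus N_j)=O(\epsilon/\mu_j^2)$. Define $\kappa_j\geq0$ by

$$\kappa_j^2=\frac{\mu_j^2\omega_j}{100C\epsilon}.$$

For each $j$, discard all $v\in N_j$ with $|F(v)|\le\kappa_j$. Let $H$ consist of the sparse edges with no discarded endpoint.

The sum of $d_v|F(v)|^2$ over the discarded vertices is at most $\sum_j4\kappa_j^2/\mu_j^2\le r/25$. The short edges at these vertices thus have mass at most $2.21r/25$, and $H$ has mass at least $0.6r$. On a short edge, $|F(u)|^2+|F(v)|^2\le2.1|F(u)||F(v)|$. This proves the first assertion.

For the second, note that

$$g_j\sqrt{w(S_j,S_j)}=\sum_{u\in S_j,\ v\in V(H)}w_{uv}|F(v)|.$$

This vanishes if $\omega_j=0$. Otherwise, Cauchy–Schwarz bounds the terms with $v\notin N_j$ by $O(\sqrt{\epsilon\omega_j}/\mu_j)$ in total. The terms with $v\in N_j$ have $|F(v)|>\kappa_j$, so they sum to at most $\omega_j/\kappa_j=O(\sqrt{\epsilon\omega_j}/\mu_j)$. Since $\mu_j^2w(S_j,S_j)\ge\gamma^2$, we get $g_j^2=O(\epsilon\omega_j)$. Summing over $j$ finishes the proof. ∎

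### 4.3 Assembling the Matching

We now prove (6).

**Edges from the cores.** By Lemma 4, $\|p\|\le\theta$ for some $\theta=O(\epsilon)$, and we may assume $\theta\le1/16$. Keep the cores indexed by

$$\mathcal I=\Big\{i:\sum_j\hat p_{ij}\le1/5\Big\}.$$

In the bipartite case all cores are kept. In the general case at most $25|p\mathbf 1|^2=O(\epsilon^2k)$ are lost. Lemma 2 applies to the kept cores with $K=\zeta_i=2$. Draw the edges $(e_j)_{j\in\mathcal I}$ conditioned on forming an ordered matching.

**Edges from the remainder.** Orient each edge of $H$ as $(x,y)$. In the bipartite case take $x\in L$. In the general case take $t_x\le t_y$, so that $t_x\le\sqrt\delta$.

Sample each edge with probability $8\beta_0(x)\beta_0(y)$, independently of everything else. This is a probability, because $b_x\le s_y$ and $b_y\le s_x$ give $\beta_0(x)\beta_0(y)\le t_xt_y\le\delta$. By Lemma 6, at least $2r$ edges are sampled in expectation.

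Since the edges of $H$ are short, the expected number of sampled edges at a vertex $v$ is at most

$$8\beta_0(v)\cdot1.1\,s_v|F(v)|\le9\beta_0(v)t_v. \tag{11}$$

We also have

$$\beta_0^TA\beta_0\le\sum_{u,v}w_{uv}|F(u)||F(v)|\le r. \tag{12}$$

**Removing conflicts.** Delete a sampled edge $e=(x,y)$ if any of the following holds in the original sample.

- (a) Another sampled edge has a tail adjacent to $x$.
- (b) For some $j\in\mathcal I$, we have $x\sim x_j$.
- (c) Another sampled edge $e'=(x',y')$ has $t_x\le t_{x'}$ and $e\to e'$.
- (d) A sampled edge $e'=(x',y')$, possibly $e$ itself, has $t_x\le t_{x'}$ and $e\to e_{j_1}\to\dots\to e_{j_\ell}\to e'$, for some $\ell\geq1$ and distinct $j_1,\dots,j_\ell\in\mathcal I$.

The surviving edges and the core edges together form an ordered matching. Indeed, (a) and (b) exclude adjacent tails. A directed cycle must contain a sampled edge, since the core edges have no cycle. Choose such an edge $e$ on the cycle with the smallest $t_x$, and let $e'$ be the next sampled edge along the cycle. Then (c) or (d) would have deleted $e$.

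**Counting deletions.** Rules (a) and (b) never apply in the bipartite case. In the general case, (11), (12) and $t_xt_{x'}\le\delta$ bound the expected number of deletions under (a) by $81\delta r$. For (b), Lemma 2 gives $\Pr[x\sim x_j]\le2(A\beta_j)(x)$. The expected number of deletions under (b) is therefore at most

$$18\sqrt\delta\sum_jg_j\le\sqrt k\,|g|=O(\epsilon\sqrt{kr})\le r/2+O(\epsilon^2k).$$

For (c) and (d), observe that $t_x\le t_{x'}$ implies $t_xt_{y'}\le t_{x'}t_{y'}\le\delta$. Fix vertices $x$ and $y'$. Consider pairs of sampled edges $(e,e')$ in which $e$ has tail $x$, $e'$ has head $y'$, and $t_x\le t_{x'}$. By (11), the expected number of such pairs with $e\ne e'$ is at most $81\delta\,\beta_0(x)\beta_0(y')$. Summing over $x\sim y'$ bounds the expected number of deletions under (c) by $81\delta r$.

If $e=e'$ is also allowed, the expected number of pairs is at most $(81\delta+8)\beta_0(x)\beta_0(y')\le9\beta_0(x)\beta_0(y')$. By (3) and Lemma 2, the probability that

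$$x\sim y_{j_1},\quad x_{j_1}\sim y_{j_2},\quad\dots,\quad x_{j_\ell}\sim y'$$

is at most

$$4^\ell\,(A\beta_{j_1})(x)\,p_{j_1j_2}\cdots p_{j_{\ell-1}j_\ell}\,(A\beta_{j_\ell})(y').$$

The expected number of deletions under (d) is thus at most

$$9\sum_{\ell\ge1}4^\ell g^Tp^{\ell-1}g\le\frac{36|g|^2}{1-4\theta}=O(\epsilon^2r).$$

Since $162\delta=0.405$, rules (a), (c) and (d) together delete at most $r/2$ edges in expectation when $\epsilon_0$ is small. So the expected number of survivors is at least $r-O(\epsilon^2k)$ in the general case, and at least $r$ in the bipartite case. Adding the $|\mathcal I|$ core edges and using $m+r=k$ proves (6), and with it Theorem 2. ∎

### 4.4 Special Cases

**Normalized Laplacian.** Taking $b=\mathbf 1$ gives, for every graph and every $k\le n$,

$$\alpha\ge\nu\ge k\,(1-\lambda_k^2/c^2).$$

In particular, $\lambda_{\alpha+1}\ge c/\sqrt{\alpha+1}$. For comparison, on a $d$-regular graph Turán's bound and the identity $\sum_i(1-\lambda_i)^2=n/d$ give $\alpha\ge\frac d{d+1}k(1-\lambda_k)^2$ when $\lambda_k\le1$. That bound loses linearly in $\lambda_k$, whereas ours loses quadratically.

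**Replicator.** Let $G$ be connected, with adjacency eigenvalues $\vartheta_1\ge\dots\ge\vartheta_n$. Taking the Perron vector as the bias gives the operator $I-A/\vartheta_1$. Hence

$$\vartheta_k\le\big(1-c\sqrt{1-\nu/k}\,\big)\vartheta_1\qquad(k>\nu).$$

**Boolean matrices.** *If a nonzero 0/1 matrix has singular values $\sigma_k>(1-c)\sigma_1$, then some $k\times k$ submatrix can be permuted into triangular form with ones on the diagonal.*

To see this, delete the zero rows and columns and form the bipartite graph of the matrix. Use the Perron vector of each component as its bias. Then $\lambda_k(b)\le1-\sigma_k/\sigma_1<c\le\epsilon_0$. The proof above produces an ordered matching of size $k$ with all tails on the row side, which is the required submatrix.

## 5 Extremal Networks

### 5.1 A Clique of Hubs

Let $G_m$ consist of a clique $S_0$ of $m$ hubs and $m$ further cliques $S_1,\dots,S_m$, each of size $m$. Join the $j$th hub to all of $S_j$. The vertices are covered by $m$ cliques, so $\nu\le\alpha\le m$. For $m\ge2$, one edge from each of $S_1,\dots,S_m$ gives $\nu=m$. The graph $G_1$ is a single edge and has $\nu=1$.

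Give the hubs bias $\sqrt m$ and all other vertices bias $1$. This is the Perron vector, with eigenvalue $m-1+\sqrt m$, so the process is the replicator. A direct calculation gives

$$h_b(S_j)=\frac{\sqrt m}{m-1+\sqrt m}\le\frac1{\sqrt m}\qquad(0\le j\le m).$$

These $k=m+1$ sets have no transversal, yet $\Phi\le1/\sqrt{k-1}$. Thus the general threshold in Theorem 1 is asymptotically exact, including its leading constant.

The unbiased walk has similar examples. If $m=q^2$ and the outer cliques are shrunk to size $q$, then all $m+1$ sets have unbiased conductance at most $1/q$. By (1), the order of the bound on $\lambda_{\alpha+1}$ in Section 4.4 is optimal.

### 5.2 Disjoint Unions

**Proposition 1.** *For all integers $k>\nu\ge1$, some graph with ordered matching number $\nu$ has a bias with $\lambda_k(b)\le4\sqrt{1-\nu/k}$.*

*Proof.* If $k>2\nu$, take $\nu$ disjoint cliques of size $k$ and use $\lambda_k\le2$. Otherwise put $j=k-\nu$, and write $\nu=m_1+\dots+m_j$ with $m_i\ge\lfloor\nu/j\rfloor\ge k/(4j)$. The disjoint union of the graphs $G_{m_i}$ has ordered matching number $\nu$. It contains $\nu+j=k$ disjoint sets of conductance at most $2\sqrt{j/k}$. Now apply (1). ∎

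### 5.3 A Four-Cycle

Split a four-cycle into two opposite edges, and add $k-2$ isolated edges. These $k$ sets have unbiased conductance at most $1/2$. They have no transversal, because either orientation rule for the two opposite edges produces adjacent tails or a 2-cycle. The bipartite threshold $1/2$ is therefore exact for every $k\ge2$.

## 6 Conclusion

A bias can create as many arbitrarily good communities as the ordered matching number allows, and no more. Beyond that number, the topology imposes a gap on every process in the family. We determined the spectral gap up to an absolute constant and the conductance threshold asymptotically. On bipartite networks the threshold is exact, and neither quantity deteriorates as the number of communities grows.

Several questions remain. Our constant $c$ is very small, and we do not know its best value, even for bipartite networks. The exact conductance threshold for each fixed $k$ is also open in general graphs. Finally, our bounds extend to networks with edge weights in $[1,\Gamma]$ at the cost of a factor $\Gamma$, by comparing Rayleigh quotients and conductances. We do not know the optimal dependence on the weights.
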